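# A short proof of Nyarko's theorem on Bayesian learning without common priors

Claude

*Autonomous unpublished manuscript*

**Summary.** Nyarko (1998) showed that when Bayesian players with independent types play a repeated game, and their priors satisfy an ex ante absolute continuity condition, every limit point of their beliefs about future play is a Nash equilibrium distribution of the true game. His proof relies on a theorem of Jordan (1995) and on the merging of opinions. This note proves the full result from merging alone. An observer who is told a player's payoffs to within ε always sees nearly optimal behavior. Her extra information is an event of positive probability, so her forecasts merge with those of an observer who is told nothing. The proof is self-contained apart from Lévy's martingale theorem.

**JEL Classification Numbers:** C72, C73, D83.

## 1 Introduction

### 1.1 Discussion of main ideas

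Finitely many players play an infinitely repeated game. Each knows her own type, holds her own prior over the types and strategies of the others, and optimizes against that prior. Theorem 3.1 of Nyarko (1998) concerns the forecasts obtained by conditioning these priors on the history of play, but not on types. It makes three assertions. The forecasts merge with the true one. In the limit, the behavior that player $i$'s prior predicts for $i$ is optimal for her true payoffs. Finally, every limiting forecast is the outcome of a Nash equilibrium.

The second assertion is the difficult one, and Nyarko obtains it from Jordan (1995). The obstacle is that the true type may have probability zero. An observer who knows that type sees optimal behavior, but her forecasts need never approach those of an uninformed observer.

Our remedy is to tell the first observer less. Divide player $i$'s possible payoff functions into finitely many cells of diameter at most $\varepsilon$, and reveal only the cell. Every type in the cell optimizes, so the behavior this observer predicts is $2\varepsilon$-optimal for every payoff function in the cell, at every date. The cell has positive probability, so her forecasts merge with the uninformed ones. Hence the uninformed forecasts are $2\varepsilon$-optimal in the limit. They do not depend on $\varepsilon$, so in the limit they are optimal.

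Inequality (A.4) in the Appendix carries out this argument. The remaining ingredients are classical, and we include their short proofs.

### 1.2 Example (*binary digits*)

The following variant of Nyarko's coin-tossing example shows why cells are needed. Two players choose actions in $\{0,1\}$. Player $i$ receives $1+\theta_i$ if the actions agree and $0$ otherwise, where $\theta_1,\theta_2$ are independent and uniform on $[0,1]$. At date $n$ she plays the $n$-th binary digit of $\theta_i$. This is optimal, since she faces a sequence of fair coins.

An observer who knows $\theta_1$ knows all of player 1's future actions. Her forecast is at total variation distance one from the uninformed forecast at every date. An observer who knows only the first $k$ digits of $\theta_1$ knows player 1's stage payoffs to within $2^{-k}$, yet after date $k$ her forecast equals the uninformed one. □

## 2 The model

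The model and assumptions are Nyarko's, and conditions (2.3)–(2.6) keep his numbering.

### 2.1 Some terminology

$\mathcal P(X)$ is the set of Borel probabilities on a metric space $X$, with the weak topology. We write $\|q-p\|=\sup_D|q(D)-p(D)|$, and $q\ll p$ if every $p$-null set is $q$-null. The notation $x_n\to^c K$ means that all cluster points of the sequence $(x_n)$ belong to $K$.

### 2.2 Actions and strategies

Each player $i$ in a finite set $I$ has a finite action set $S_i$, and $S=\prod_i S_i$. A play is $s^\infty=(s_1,s_2,\dots)\in S^\infty$, and $s^n=(s_1,\dots,s_n)$ is its history at date $n\ge0$. A behavior strategy $g_i$ assigns a mixed action $g_i(h)\in\mathcal P(S_i)$ to each finite history $h$. Under pointwise convergence, the set $F_i$ of these strategies and the set $F=\prod_iF_i$ are compact and metrizable.

A profile $g\in F$ induces a law of play $m(g)\in\mathcal P(S^\infty)$. The map $m$ is continuous, because the probability of each history is a finite product of coordinates of $g$.

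The continuation of $g$ after $h$ is given by $(\sigma_hg)(h')=g(h,h')$. For $p\in\mathcal P(S^\infty)$, let $p(h)$ be the probability of $h$, and let $p_h\in\mathcal P(S^\infty)$ be the conditional law of the play following $h$. If $p(h)=0$, fix $p_h$ arbitrarily. Then

$$m(g)_h=m(\sigma_hg)\qquad\text{whenever } m(g)(h)>0. \tag{2.1}$$

### 2.3 The type space and payoffs

Player $i$'s type $\tau_i$ lies in a complete separable metric space $T_i$, and $T=\prod_iT_i$. The type continuously determines an attribute vector $\theta_i=\theta_i(\tau_i)$ in a compact subset $\Theta_i$ of a Euclidean space. The stage payoff $u_i:\Theta_i\times S\to\mathbb R$ and the discount factor $\delta_i:\Theta_i\to[0,1)$ are continuous. For $x\in\Theta_i$, and with $0^0=1$, put

$$U_i(x,s^\infty)=\sum_{n\ge1}\delta_i(x)^{n-1}u_i(x,s_n),\qquad V_i(x,g)=\int U_i(x,\cdot)\,dm(g). \tag{2.2}$$

Since $\max\delta_i<1$, the series converges uniformly. Thus $U_i$ and $V_i$ are continuous on their compact domains.

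### 2.4 The prior beliefs of players

Let $\Omega=T\times F\times S^\infty$, with generic point $(\tau,f,s^\infty)$. Player $i$ has a prior $\mu_i\in\mathcal P(\Omega)$, and $\mu^*\in\mathcal P(\Omega)$ is the true distribution. Under each of them, the law of $s^\infty$ given $(\tau,f)$ is $m(f)$.

The first assumption is optimization. With $\mu_i$-probability one,

$$\begin{aligned}
&\text{if }\delta_i(\theta_i)>0,\quad f_i\text{ maximizes }\textstyle\int V_i(\theta_i,\cdot,f_{-i})\,d\mu_i(f_{-i}\mid\tau_i);\\
&\text{if }\delta_i(\theta_i)=0,\quad s_{i,n+1}\text{ maximizes }\textstyle\int u_i(\theta_i,\cdot,s_{-i,n+1})\,d\mu_i(s_{-i,n+1}\mid\tau_i,s^n)\text{ for all }n.
\end{aligned}\tag{2.3}$$

The next two are independence assumptions:

$$\operatorname{Marg}_F\mu_i(\cdot\mid\tau)=\prod_j\operatorname{Marg}_{F_j}\mu_i(\cdot\mid\tau_j)\quad\text{for }\mu_i\text{-almost all }\tau, \tag{2.4}$$

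$$\operatorname{Marg}_T\mu_i=\prod_j\operatorname{Marg}_{T_j}\mu_i. \tag{2.5}$$

Together they make the pairs $(\tau_j,f_j)$, $j\in I$, independent under $\mu_i$. The last assumption links the priors to the truth:

$$\text{(GGH)}\qquad \operatorname{Marg}_{T_i\times S^\infty}\mu^*\ll\operatorname{Marg}_{T_i\times S^\infty}\mu_i\quad\text{for all }i. \tag{2.6}$$

We denote the laws of play under $\mu_i$ and $\mu^*$ by $p^i$ and $p^*$.

### 2.5 Kuhn representation of beliefs

For each $i,j$, fix any $f_j^{*i}\in F_j$ such that

$$\int m(f_j,g_{-j})\,d\mu_i(f_j)=m(f_j^{*i},g_{-j})\quad\text{for all }g_{-j}\in F_{-j}. \tag{2.7}$$

Such strategies exist (Kuhn 1953, Aumann 1964). The profile $f^{*i}=(f_j^{*i})_{j\in I}$ is Nyarko's *Kuhn strategic representation* of $\mu_i$. It does not depend on types.

By independence, we can use (2.7) to integrate out the opponents one at a time. This gives

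$$\int m(a,f_{-i})\,d\mu_i(f_{-i})=m(a,f_{-i}^{*i})\quad\text{for all }a\in F_i. \tag{2.8}$$

Since $f_{-i}$ is independent of $(\tau_i,f_i)$, (2.8) and one more use of (2.7) give

$$\operatorname{Marg}_{S^\infty}\mu_i(\cdot\mid\tau_i,f_i)=m(f_i,f_{-i}^{*i}),\qquad p^i=m(f^{*i}). \tag{2.9}$$

### 2.6 Nash and subjective equilibria

For $\theta=(\theta_i)_{i\in I}$, let

$$N_i(\theta_i)=\{g\in F: V_i(\theta_i,a,g_{-i})\le V_i(\theta_i,g)\text{ for all }a\in F_i\}.$$

The Nash equilibria of the game with attributes $\theta$ form the set $N(\theta)=\bigcap_iN_i(\theta_i)$. Their laws of play form the set $\mathrm{ND}(\theta)=m(N(\theta))$. A *subjective equilibrium* with outcome $\nu$ is a family of profiles $g^i\in N_i(\theta_i)$, $i\in I$, with $m(g^i)=\nu$ for every $i$.

## 3 Convergence to Nash equilibria

**Theorem 3.1** (Nyarko 1998). *Assume (2.3)–(2.5) for every player, and (GGH). Define the following subsets of $\Omega$:*

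$$\begin{aligned}
W&=\{\,\|p^i_{s^n}-p^*_{s^n}\|\to0\text{ for all }i\,\},\\
G&=\{\,\sigma_{s^n}f^{*i}\to^cN_i(\theta_i(\tau_i))\text{ for all }i\,\},\\
\mathrm{GD}&=\{\,p^i_{s^n}\to^c\mathrm{ND}(\theta(\tau))\text{ for all }i\,\}.
\end{aligned}$$

*Then $\mu^*(W\cap\mathrm{GD}\cap G)=1$.*

These sets are Borel. Indeed, $N_i$ and $\mathrm{ND}$ have compact graphs, so each condition $\to^c$ says that a distance to a fixed compact set tends to zero.

The proof, in the Appendix, uses three known facts, which are also proved there. The first is the merging theorem of Blackwell and Dubins (1962). The second is the principle of optimality. The third is due to Kalai and Lehrer (1993b); see also Fudenberg and Levine (1993).

**Lemma 3.2.** *Let $q\ll p$ in $\mathcal P(S^\infty)$. For $q$-almost every play, $q(s^n)$ and $p(s^n)$ are positive for all $n$, and $\|q_{s^n}-p_{s^n}\|\to0$.*

**Lemma 3.3.** *Under (2.3)–(2.5), $\mu_i$-almost surely $\sigma_{s^n}(f_i,f^{*i}_{-i})\in N_i(\theta_i)$ for all $n$.*

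**Lemma 3.4.** *The outcome of a subjective equilibrium for $\theta$ belongs to $\mathrm{ND}(\theta)$.*

The one limit theorem we quote is Lévy's (Williams 1991, Theorem 14.2): *if $p\in\mathcal P(S^\infty)$ and $X$ is a $p$-integrable function on $S^\infty$, then $E_p[X\mid s^n]\to X$ $p$-almost surely.*

## 4 Comparison with Jordan (1995) and Nyarko (1998)

The only earlier proof of Theorem 3.1 known to us is Nyarko's. It imports three results: Lemma 3.2, Lemma 3.4, and the statement that $\sigma_{s^n}f^{*i}\to^cN_i(\theta_i)$ holds $\mu_i$-almost surely. The last contains the difficulty. Nyarko records it without proof, as a consequence of the proof of Jordan's main theorem.

Here that statement follows from (A.4) and Lemma 3.2, which is needed anyway for $W$. Jordan's approach works through the convergence of posterior distributions over types. (For its method we rely on recollection, and for its statement on Nyarko.) Our argument uses no limiting posterior on the type space, and one inequality covers both zero and positive discount factors. The passage from $W\cap G$ to $\mathrm{GD}$ is Nyarko's.

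The common prior theorem is recovered as a special case. If every $\mu_i$ equals $\mu^*$, one profile $f^*$ can represent all the priors. On $G$, every cluster point of $\sigma_{s^n}f^*$ is then itself a Nash equilibrium.

## 5 Some related literature

The closest antecedent of our argument is in Kalai and Lehrer (1993a, Section 6). With countably many types, the realized type profile has positive probability, so merging applies to play conditional on it. We apply their observation to a cell of payoff functions and control the resulting error. The idea that learnability depends on how finely the truth is described appears in Nyarko (1997) and in Jackson, Kalai and Smorodinsky (1999). Jackson and Kalai (1997) accommodate uncountably many types in recurring games by combining rational learning with purification. We have not seen the cell argument used to prove the theorems of Jordan and Nyarko.

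Norman (2022) and Kang (2026) study the convergence of actual play, under hypotheses ensuring that the players learn to predict it. Foster and Young (2001) show that such prediction can fail when payoffs are private. Theorem 3.1 does not require it, as the example in Section 1.2 shows.

## 6 Conclusion

Nyarko's theorem follows from two applications of one merging lemma. The first compares a player's prior with the truth. The second compares that prior with itself, conditioned on a small cell of her own payoffs. The size of the type space causes no difficulty, because finitely many cells describe the payoffs to any given accuracy.

## Appendix

**Proof of Theorem 3.1.** Let $W'$ be the part of $W$ on which $p^i(s^n)>0$ for all $i$ and $n$. By (GGH), $p^*\ll p^i$ for each $i$, so Lemma 3.2 gives $\mu^*(W')=1$. It therefore suffices to prove

$$W'\cap G\subseteq\mathrm{GD} \tag{A.1}$$

and

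$$\mu^*(G)=1. \tag{A.2}$$

*Proof of (A.1).* Fix a point of $W'\cap G$, and suppose that $p^j_{s^n}\to\nu$ along a subsequence for some $j$. By the definition of $W$, the same holds for every player along that subsequence. As $F$ is compact, we may also assume that $\sigma_{s^n}f^{*i}\to g^i$ along it for every $i$. By the definition of $G$, $g^i\in N_i(\theta_i)$. By (2.1), (2.9) and the continuity of $m$, we have $m(g^i)=\lim p^i_{s^n}=\nu$. Lemma 3.4 now gives $\nu\in\mathrm{ND}(\theta)$.

*Proof of (A.2).* Fix $i$, and write $p=p^i$, $f^*=f^{*i}$ and $C=\max|U_i|$. For each $\varepsilon\in\{1,\frac12,\frac13,\dots\}$, use the uniform continuity of $U_i$ to partition $\Theta_i$ into finitely many Borel cells $B$ such that

$$|U_i(x,z)-U_i(y,z)|\le\varepsilon\quad\text{for all }x,y\in B,\ z\in S^\infty. \tag{A.3}$$

Consider a cell with $\mu_i(\theta_i\in B)>0$, and let $q$ be the law of play under $\mu_i(\cdot\mid\theta_i\in B)$. Then $q\le p/\mu_i(\theta_i\in B)$, so $q\ll p$.

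Take a history $h\in S^n$ with $q(h)>0$. Let $E$ denote expectation under $\mu_i$ given the event $\{\theta_i\in B,\ s^n=h\}$. Given this event, the future $z=(s_{n+1},s_{n+2},\dots)$ has law $q_h$. Given $(\tau_i,f_i)$ as well, it has law $m(\sigma_hf_i,\sigma_hf^*_{-i})$, by (2.9) and (2.1). Hence, for every $x\in B$ and $a\in F_i$,

$$\begin{aligned}
V_i(x,a,\sigma_hf^*_{-i})
&\le E\,V_i(\theta_i,a,\sigma_hf^*_{-i})+\varepsilon &&\text{by (A.3)}\\
&\le E\,V_i(\theta_i,\sigma_hf_i,\sigma_hf^*_{-i})+\varepsilon &&\text{by Lemma 3.3}\\
&=E\,U_i(\theta_i,z)+\varepsilon &&\text{by iterated expectations}\\
&\le\textstyle\int U_i(x,\cdot)\,dq_h+2\varepsilon &&\text{by (A.3)}\\
&\le V_i(x,\sigma_hf^*)+2\varepsilon+2C\|q_h-p_h\| &&\text{since }p_h=m(\sigma_hf^*).
\end{aligned}\tag{A.4}$$

Let $Z_B$ be the event that $\theta_i\in B$ and the play violates the conclusion of Lemma 3.2 for this $q$ and $p$. By that lemma, $\mu_i(Z_B)=0$. For a cell of probability zero, put $Z_B=\{\theta_i\in B\}$. The union $Z$ of the $Z_B$, over the countably many cells of all the partitions, is a $\mu_i$-null Borel event determined by $(\tau_i,s^\infty)$. By (GGH), $\mu^*(Z)=0$.

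Fix a point outside $Z$, and let $g$ be a cluster point of $\sigma_{s^n}f^*$. For each $\varepsilon$, apply (A.4) with $x$ the realized $\theta_i$, with $B$ the cell containing it, and with $h=s^n$. The last term tends to zero. Passing to the limit along a subsequence converging to $g$, we obtain

$$V_i(\theta_i,a,g_{-i})\le V_i(\theta_i,g)+2\varepsilon\quad\text{for all }a\in F_i.$$

Letting $\varepsilon\to0$ shows that $g\in N_i(\theta_i)$. Since $I$ is finite, (A.2) follows. □

**Proof of Lemma 3.2.** There are countably many histories, so $q$-almost surely $q(s^n)>0$ for all $n$, and then $p(s^n)>0$ too. For the convergence we use square roots of densities, a device going back to Kakutani (1948).

Let $\rho=dq/dp$ and $E_n=E_p[\,\cdot\mid s^n]$. The density of $q(\cdot\mid s^n)$ with respect to $p(\cdot\mid s^n)$ is $r=\rho/E_n\rho$. By the Cauchy–Schwarz inequality and $E_nr=1$,

$$\|q_{s^n}-p_{s^n}\|^2=\tfrac14\big(E_n|r-1|\big)^2\le\tfrac14\,E_n\big[(\sqrt r-1)^2\big]\,E_n\big[(\sqrt r+1)^2\big]=1-\frac{(E_n\sqrt\rho\,)^2}{E_n\rho}.$$

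By Lévy's theorem, the numerator and denominator both tend to $\rho$ $p$-almost surely, and hence $q$-almost surely. Since $q(\rho>0)=1$, the right side tends to zero $q$-almost surely. □

**Proof of Lemma 3.3.** Write $f^*=f^{*i}$. All statements below hold $\mu_i$-almost surely.

Suppose $\delta=\delta_i(\theta_i)>0$. By (2.3), (2.8) and independence, $f_i$ is a best reply to $f^*_{-i}$. By (2.9), the realized history $s^n$ has some probability $\pi>0$ under $m(f_i,f^*_{-i})$. If a strategy improved on $\sigma_{s^n}f_i$ by $\eta>0$ against $\sigma_{s^n}f^*_{-i}$, then switching to it after $s^n$ would improve on $f_i$ by $\pi\delta^n\eta>0$. This is impossible.

Suppose $\delta_i(\theta_i)=0$. By (2.9), the law of $s_{n+1}$ given $(\tau_i,f_i,s^n)$ is $f_i(s^n)\times f^*_{-i}(s^n)$. The second factor does not involve $f_i$, so it is also the law of $s_{-i,n+1}$ given $(\tau_i,s^n)$. By (2.3), $s_{i,n+1}$ is therefore a stage-game best reply to $f^*_{-i}(s^n)$. Hence its conditional law $f_i(s^n)$ is concentrated on such best replies. This is the assertion, since only the first period enters $V_i(\theta_i,\cdot)$. □

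**Proof of Lemma 3.4.** Let $g^i\in N_i(\theta_i)$ and $m(g^i)=\nu$ for all $i$. At a history $h$ with $\nu(h)>0$, all the profiles $g^i$ prescribe the same mixed actions, namely the first-period marginals of $\nu_h$. Let $g$ follow this common prescription at such histories, so that $m(g)=\nu$.

A history first becomes $\nu$-null at a date when some player takes an action to which the common prescription gives probability zero. Let $k$ be the first such player in a fixed ordering of $I$. Put $g(h)=g^k(h)$ at the resulting history and all its extensions. This completes the definition of $g$.

Fix $i$ and $a\in F_i$. Every history with positive probability under $(a,g_{-i})$ either has positive $\nu$-probability or has $k=i$. In both cases $g_{-i}$ and $g^i_{-i}$ agree there. Induction on the length of histories gives $m(a,g_{-i})=m(a,g^i_{-i})$. Therefore

$$V_i(\theta_i,a,g_{-i})=V_i(\theta_i,a,g^i_{-i})\le V_i(\theta_i,g^i)=V_i(\theta_i,g).$$

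Thus $g\in N(\theta)$ and $\nu\in\mathrm{ND}(\theta)$. □
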